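\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Polynomial-Time Recognition of Sarymsakov Matrices and Hardness of the SIA Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sarymsakov matrices form a classical semigroup whose compact subsets guarantee consensus under arbitrary switching. They are the stochastic, indecomposable, aperiodic (SIA) matrices of SIA index one. Both the class and the index are defined by conditions on exponentially many pairs of sets, and we ask whether these conditions can be checked efficiently. We characterize the $n\times n$ Sarymsakov matrices by the term ranks of submatrices of a bordered Gram matrix, which gives a test running in time $O(n^{4.5})$. In contrast, for every fixed $k\geq2$ it is coNP-complete to decide whether the SIA index is at most $k$, even for primitive matrices. The index can be approximated in polynomial time within a factor $n-1$ but, unless $\mathrm P=\mathrm{NP}$, not within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. The characterization also yields a linear program of polynomial size whose feasibility is sufficient for a finite set of stochastic matrices to be a consensus set.
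\end{abstract}

\section{Introduction}

Repeated averaging is a standard model of how a group of agents comes to agree on a value \cite{De74,JaLiMo03}. With $n$ agents and interactions that change over time, the model reads
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
where the $P(k)$ are drawn from a set $\mathcal P$ of $n\times n$ stochastic matrices. One calls $\mathcal P$ a consensus set if agreement is reached however the matrices are drawn. The study of such sets goes back to Sarymsakov \cite{Sa61} and to Wolfowitz's work on stochastic, indecomposable, aperiodic (SIA) matrices \cite{Wo63}. Recognizing a consensus set is NP-hard \cite{BlOl14}, and the exact algorithm of \cite{ChHeJu14} takes $O(3^nn^2|\mathcal P|)$ operations. Much attention has therefore gone to sufficient conditions that can be imposed on one matrix at a time.

A central condition of this kind is membership in the Sarymsakov class \cite{Sa61,Se79,Ha02}. Xia, Liu, Cao, Johansson and Ba\c{s}ar \cite{Xi15,Xi19} placed this class at the bottom of a hierarchy $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$, where $\mathcal S_k$ consists of the SIA matrices whose \emph{SIA index} is at most $k$. They proved that, for $n\geq3$, only $\mathcal S_1$ is a semigroup, and they enlarged it by using a relaxed class $\mathcal W$. Hsu \cite{Hs26} recently built further semigroups by imposing the conditions of $\mathcal S_1$ and $\mathcal W$ on leading principal blocks.

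Each of these definitions, however, ranges over nearly $3^n$ pairs of subsets, and the membership test described in \cite{Hs26} enumerates them. Used in that way, the sufficient condition costs about as much as the exact algorithm. This raises a question that, to our knowledge, has not been studied: \emph{for which $k$ can membership in $\mathcal S_k$ be decided efficiently?} The closest work we know is that of Chevalier, Gusev, Hendrickx and Jungers \cite{ChGuHeJu17}, who showed that it is NP-hard to compute the length of a shortest SIA product of a set of matrices. They also call their quantity the SIA-index, but it equals one for every single SIA matrix, so their result does not apply to the index of \cite{Xi15}.

In this paper, we answer the question for every $k$. Membership in $\mathcal S_1$, and in $\mathcal W$, reduces to bipartite matching and is decidable in polynomial time. Membership in $\mathcal S_k$ is coNP-complete for each fixed $k\geq2$. Thus, unless $\mathrm P=\mathrm{NP}$, the one level of the hierarchy that is a semigroup is also the one level that is tractable. For each fixed $\varepsilon>0$ it is even NP-hard to approximate the index within a factor $n^{1-\varepsilon}$, while a factor $n-1$ is attainable. The matching formula holds with arbitrary nonnegative weights on the states, and this allows us to search in polynomial time for weights that certify consensus.

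Section \ref{se:pre} collects definitions and known results. Section \ref{se:easy} proves the matching formula and applies it to generalized Sarymsakov classes and to consensus sets. Section \ref{se:hard} treats the higher levels of the hierarchy, and Section \ref{se:conclusion} contains closing remarks.

\section{Preliminaries}\label{se:pre}

Let $n\geq2$ and $\N=\{1,\ldots,n\}$, and write $\overline{\A}=\N\setminus\A$. For an $n\times n$ stochastic matrix $P=(p_{ij})$, the \emph{consequent function} is
$$F_P(\A)=\{j:\ p_{ij}>0\text{ for some }i\in\A\},\qquad \A\subseteq\N.$$
We abbreviate $F_P(\{i\})$ to $F_P(i)$. One has $F_{PQ}(\A)=F_Q(F_P(\A))$, so the $t$-th iterate $F_P^t$ equals $F_{P^t}$. The matrix $P$ is \emph{SIA} if its powers converge to a rank-one matrix, \emph{scrambling} if $F_P(i)\cap F_P(j)\neq\emptyset$ for all $i,j$, and \emph{primitive} if one of its powers is entrywise positive. A set $\mathcal P$ is a \emph{consensus set} if $P(k)\cdots P(1)$ converges to a rank-one matrix for every sequence in $\mathcal P$.

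A \emph{pair} $(\A,\B)$ will always consist of two disjoint nonempty subsets of $\N$. We say that $P$ \emph{separates} it if $F_P(\A)\cap F_P(\B)=\emptyset$. Because $P$ has no zero row, intersecting sets have intersecting images. Hence a pair separated by $PQ$ is separated by $P$.

For a weight vector $w\geq0$, put $w(\A)=\sum_{i\in\A}w_i$ and define the \emph{gain} of a pair by
$$\Delta_{P,w}(\A,\B)=w\big(F_P(\A\cup\B)\big)-w(\A\cup\B).$$
The all-one vector is denoted by $\bm1$. The matrix $P$ is a \emph{Sarymsakov matrix} if $\Delta_{P,\bm1}>0$ on all pairs that it separates. It lies in the class $\mathcal W$ of \cite{Xi15} if $\Delta_{P,\bm1}\geq0$ on all these pairs.

\begin{definition}\cite{Xi15}\label{def:index}
A pair $(\A,\B)$ is \emph{resolved at stage} $t\geq1$ if
$$F_P^t(\A)\cap F_P^t(\B)\neq\emptyset\quad\text{or}\quad|F_P^t(\A\cup\B)|>|\A\cup\B|.$$
The \emph{SIA index} $s(P)$ of an SIA matrix $P$ is the least $k$ such that every pair is resolved at some stage $t\leq k$. The class $\mathcal S_k$ consists of the SIA matrices with $s(P)\leq k$.
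\end{definition}

Sarymsakov matrices are SIA \cite{Se79}, so $\mathcal S_1$ is the Sarymsakov class. We use the following two facts; see also Theorems 1 and 3 of \cite{Xi15}.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item \cite{Pa71} A stochastic matrix $P$ is SIA if and only if some power of $P$ is scrambling, and in that case $P^{n(n-1)/2}$ is scrambling.
\item \cite{Wo63,XiCa14} A compact set of stochastic matrices is a consensus set if and only if every finite product of its elements is SIA.
\end{enumerate}
\end{theorem}

For an SIA matrix $P$, let $\mathrm{sar}(P)$ and $\mathrm{scr}(P)$ be the least $k\geq1$ for which $P^k$ is a Sarymsakov matrix and a scrambling matrix, respectively \cite{ChGuHeJu17}. The definitions and Theorem \ref{thm:known} give
\begin{equation}\label{eq:chain}
s(P)\leq\mathrm{sar}(P)\leq\mathrm{scr}(P)\leq n(n-1)/2.
\end{equation}
All these quantities depend only on the zero pattern of $P$, which we take as the input of our algorithms. Boolean matrix powers decide in polynomial time whether $P$ is SIA, and they also give $\mathrm{scr}(P)$.

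Finally, let $H$ be a nonnegative matrix with row set $\mathcal I$ and column set $\mathcal J$, and let nonnegative weights $w$ be given on the rows and columns. A \emph{$w$-matching} of $H$ is a nonnegative matrix $f$ that vanishes wherever $H$ does and satisfies
\begin{equation}\label{eq:matching}
\sum_{b\in\mathcal J}f_{ab}\leq w_a\quad(a\in\mathcal I),\qquad\sum_{a\in\mathcal I}f_{ab}\leq w_b\quad(b\in\mathcal J).
\end{equation}
Let $\rho_w(H)$ be the largest sum of the entries of a $w$-matching. The next statement is the weighted K\H{o}nig--Egerv\'ary theorem, a special case of the max-flow min-cut theorem.

\begin{theorem}\cite{Sc03}\label{thm:konig}
The maximum of $w(\cR)+w(\cC)$ over all $\cR\subseteq\mathcal I$ and $\cC\subseteq\mathcal J$, possibly empty, for which the submatrix $H[\cR,\cC]$ is zero, equals $w(\mathcal I)+w(\mathcal J)-\rho_w(H)$. For unit weights, $\rho_w(H)$ is the \emph{term rank} $\rho(H)$, that is, the largest number of positive entries of $H$ with no two in the same row or column.
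\end{theorem}

\section{Recognition of Sarymsakov matrices}\label{se:easy}

The Sarymsakov condition combines a disjointness requirement with a comparison of sizes. Both can be read from the zero submatrices of the bordered Gram matrix
\begin{equation}\label{eq:K}
K=\begin{bmatrix}PP^\top&P\\P^\top&0\end{bmatrix}.
\end{equation}
We index the rows and columns of this symmetric matrix by $\N\cup\N'$, where $\N'=\{1',\ldots,n'\}$ is a copy of $\N$, and we extend weights by $w_{c'}=w_c$. For $a,b,c,d\in\N$,
\begin{equation}\label{eq:entries}
K_{ab}=0\iff F_P(a)\cap F_P(b)=\emptyset,\qquad K_{ac'}=K_{c'a}=p_{ac},\qquad K_{c'd'}=0.
\end{equation}
Define
$$\mathcal D(P)=\{(i,j)\in\N\times\N:\ K_{ij}=0\},\qquad\Z_i=\{a\in\N\cup\N':\ K_{ia}=0\}.$$
For $(i,j)\in\mathcal D(P)$, let $K^{ij}=K[\Z_j,\Z_i]$. This submatrix includes row $i$ and column $j$, and both are zero in it.

We first express the least gain through $K^{ij}$. We then turn to generalized Sarymsakov classes and to consensus sets.

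\subsection{A term rank characterization}

For $(i,j)\in\mathcal D(P)$, let $g_{ij}(P,w)$ be the minimum of $\Delta_{P,w}(\A,\B)$ over the pairs separated by $P$ with $i\in\A$ and $j\in\B$. There is at least one such pair, namely $(\{i\},\{j\})$.

\begin{theorem}\label{thm:rank}
Let $P$ be an $n\times n$ stochastic matrix. For all $w\geq0$ and $(i,j)\in\mathcal D(P)$,
\begin{equation}\label{eq:formula}
g_{ij}(P,w)=\rho_w(K^{ij})+2w(\N)-w(\Z_i)-w(\Z_j).
\end{equation}
In particular, $P$ is a Sarymsakov matrix if and only if
\begin{equation}\label{eq:test}
\rho(K^{ij})>|\Z_i|+|\Z_j|-2n\quad\text{for all }(i,j)\in\mathcal D(P),
\end{equation}
and $P\in\mathcal W$ if and only if (\ref{eq:test}) holds with $\geq$ in place of $>$. Both properties can be decided in time $O(n^{4.5})$.
\end{theorem}

The main step is to relate separated pairs to zero submatrices of $K$.

\begin{lemma}\label{lm:zero}
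Let $(i,j)\in\mathcal D(P)$, and let $\mu$ be the maximum of $w(\cR)+w(\cC)$ over all $\cR\subseteq\Z_j$ and $\cC\subseteq\Z_i$ with $K[\cR,\cC]=0$. Then $g_{ij}(P,w)=2w(\N)-\mu$.
\end{lemma}

{\it Proof:} Let $(\A,\B)$ be separated by $P$, with $i\in\A$ and $j\in\B$, and put
$$\cR(\A,\B)=\A\cup\big(\overline{F_P(\B)}\big)',\qquad\cC(\A,\B)=\B\cup\big(\overline{F_P(\A)}\big)'.$$
By (\ref{eq:entries}), all four blocks of the submatrix of $K$ with these rows and columns vanish. Since $j$ is one of its columns, $\cR(\A,\B)\subseteq\Z_j$. Since $i$ is one of its rows, $\cC(\A,\B)\subseteq\Z_i$. The sets $\A,\B$ are disjoint, and so are their images, whence
\begin{equation}\label{eq:weight}
w(\cR(\A,\B))+w(\cC(\A,\B))=2w(\N)-\Delta_{P,w}(\A,\B).
\end{equation}
Choosing a pair of least gain gives $\mu\geq2w(\N)-g_{ij}(P,w)$.

Conversely, let $\cR,\cC$ attain $\mu$. Row $i$ and column $j$ of $K^{ij}$ are zero and $w\geq0$, so we may assume that $i\in\cR$ and $j\in\cC$. Put $\A=\cR\cap\N$ and $\B=\cC\cap\N$. From $K[\A,\B]=0$ we obtain $F_P(\A)\cap F_P(\B)=\emptyset$, and hence also $\A\cap\B=\emptyset$. Thus $(\A,\B)$ is a separated pair with $i\in\A$ and $j\in\B$. If $c'\in\cR$, then $p_{bc}=0$ for all $b\in\B$, that is, $c\notin F_P(\B)$. Therefore $\cR\subseteq\cR(\A,\B)$, and in the same way $\cC\subseteq\cC(\A,\B)$. By (\ref{eq:weight}),
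$$\mu\leq2w(\N)-\Delta_{P,w}(\A,\B)\leq2w(\N)-g_{ij}(P,w),$$
as required. \hfill$\Box$

{\it Proof of Theorem \ref{thm:rank}:} Theorem \ref{thm:konig} gives $\mu=w(\Z_j)+w(\Z_i)-\rho_w(K^{ij})$, and (\ref{eq:formula}) follows from Lemma \ref{lm:zero}. If $(\A,\B)$ is separated, then $(i,j)\in\mathcal D(P)$ for any $i\in\A$ and $j\in\B$. Hence $P\in\mathcal S_1$ exactly when all the numbers $g_{ij}(P,\bm1)$ are positive, and $P\in\mathcal W$ exactly when all are nonnegative.

The pattern of $K$ is found in time $O(n^3)$. Each of the fewer than $n^2$ term ranks is the size of a maximum matching in a bipartite graph with at most $4n$ vertices, and is found in time $O(n^{2.5})$ \cite{HoKa73}. \hfill$\Box$

\begin{example}
Let $n=4$, $F_P(1)=\{1\}$, and $F_P(i)=\{i-1,i\}$ for $i=2,3,4$. Then $\Z_4=\{1,2,1',2'\}$, $\Z_1=\{3,4,2',3',4'\}$, and
$$K^{14}=\begin{bmatrix}0&0&0&0&0\\+&0&+&0&0\\0&0&0&0&0\\+&0&0&0&0\end{bmatrix},$$
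where $+$ marks a positive entry. The term rank is two, so $g_{14}(P,\bm1)=2+8-5-4=1$. A single matching thus shows that every separated pair with $1\in\A$ and $4\in\B$ grows. \hfill$\Box$
\end{example}

\begin{remark}
Testing the expansion of one set by matchings or cuts is classical, as in Hall's theorem \cite{Sc03} and the maximum closure problem \cite{Pi76}. The role of (\ref{eq:K}) is to handle two sets whose images must be disjoint. It puts $\A$ among the rows and $\B$ among the columns, so that disjointness becomes one more zero block.
\end{remark}

\subsection{Generalized Sarymsakov classes}

Hsu \cite{Hs26} calls $P$ \emph{almost Sarymsakov} if the following conditions hold for some $r\in\N$. Every row has a positive entry in the first $r$ columns, the leading $r\times r$ block has the pattern of a Sarymsakov matrix, and every larger leading block has the pattern of a matrix in $\mathcal W$. For a fixed $r$, the first two conditions define the \emph{fixed-core class} of order $r$. It is shown in \cite{Hs26} that the compact subsets of each of these classes are consensus sets.

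\begin{corollary}\label{cor:classes}
\begin{enumerate}
\item Membership in the almost Sarymsakov class, and in each fixed-core class, is decidable in time $O(n^{5.5})$.
\item For every SIA matrix $P$, the number $\mathrm{sar}(P)$ is computable in polynomial time.
\item If $P\in\mathcal W$ is SIA, then $s(P)=\mathrm{sar}(P)$, so $s(P)$ is computable in polynomial time. This applies to every nonsingular SIA matrix.
\end{enumerate}
\end{corollary}

{\it Proof:} (1) Apply Theorem \ref{thm:rank} to each leading block that has no zero row, after normalizing its rows. For a positive block of order one the conditions hold vacuously.

(2) By (\ref{eq:chain}), it suffices to test the first $n(n-1)/2$ powers of $P$.

(3) Let $k=s(P)$, and let $(\A,\B)$ be separated by $P^k$. For $0\leq t<k$, the pair $(F_P^t(\A),F_P^t(\B))$ is separated by $P$. As $P\in\mathcal W$, the size $|F_P^t(\A\cup\B)|$ is nondecreasing for $0\leq t\leq k$. The pair $(\A,\B)$ is resolved at some stage $t\leq k$, necessarily by growth, so $|F_P^k(\A\cup\B)|>|\A\cup\B|$. Thus $P^k\in\mathcal S_1$, and (\ref{eq:chain}) gives the equality. (For $k=2$ this argument appears in \cite{Xi15}.) If $P$ is nonsingular, some permutation $\pi$ has $p_{i\pi(i)}>0$ for all $i$. Then $|F_P(\U)|\geq|\U|$ for all $\U\subseteq\N$, so $P\in\mathcal W$. \hfill$\Box$

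\subsection{Applications to consensus sets}

The usual proof that Sarymsakov matrices lead to consensus (see, e.g., \cite{BlOl14}) uses cardinality only as a quantity that cannot increase forever, and a weighted count serves equally well. Formula (\ref{eq:formula}) makes it possible to find suitable weights whenever they exist.

\begin{definition}
For $w\geq0$, the class $\mathcal S(w)$ consists of the stochastic matrices $P$ such that $\Delta_{P,w}>0$ on all pairs separated by $P$.
\end{definition}

Thus $\mathcal S(\bm1)$ is the Sarymsakov class and $\mathcal S(0)$ is the class of scrambling matrices.

\begin{theorem}\label{thm:LP}
For each $w\geq0$, the class $\mathcal S(w)$ is a semigroup and its compact subsets are consensus sets. Given a finite set $\mathcal P$ of $n\times n$ stochastic matrices, one can decide in time polynomial in $n$ and $|\mathcal P|$ whether $\mathcal P\subseteq\mathcal S(w)$ for some $w\geq0$, and find such a $w$ if there is one.
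\end{theorem}

{\it Proof:} Let $P,Q\in\mathcal S(w)$, and let $(\A,\B)$ be separated by $PQ$. Then $P$ separates $(\A,\B)$ and $Q$ separates $(F_P(\A),F_P(\B))$, so
$$\Delta_{PQ,w}(\A,\B)=\Delta_{P,w}(\A,\B)+\Delta_{Q,w}(F_P(\A),F_P(\B))>0.$$
Hence $PQ\in\mathcal S(w)$. If $P$ were not SIA, no power of it would be scrambling, and some pair $(\{i\},\{j\})$ would be separated by all its powers. The sequence $w(F_P^t(\{i,j\}))$ would then be strictly increasing, although it takes only finitely many values. So every member of $\mathcal S(w)$ is SIA, and Theorem \ref{thm:known} gives the first assertion.

For the second, introduce variables $w\geq0$ and, for each $P\in\mathcal P$ and $(i,j)\in\mathcal D(P)$, a nonnegative matrix of variables $f^{P,i,j}$ supported on the positive entries of the corresponding $K^{ij}$. Impose (\ref{eq:matching}) on each $f^{P,i,j}$, together with
\begin{equation}\label{eq:LP}
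\sum_{a,b}f^{P,i,j}_{ab}+2w(\N)-w(\Z_i)-w(\Z_j)\geq1,
\end{equation}
where $\Z_i,\Z_j$ are formed from $P$. These constraints are jointly linear in $w$ and $f$. By (\ref{eq:formula}), a vector $w$ extends to a solution exactly when all the numbers $g_{ij}(P,w)$ are at least one. These finitely many numbers are positively homogeneous in $w$, so the system is feasible exactly when $\mathcal P\subseteq\mathcal S(w)$ for some $w\geq0$. It has $O(n^4|\mathcal P|)$ variables and constraints, with integer coefficients of absolute value at most two, and can be solved in polynomial time \cite{Kh79}. \hfill$\Box$

Another way to certify consensus is to find a length $t$ at which all products are Sarymsakov matrices \cite{XiCa14}. The linear program can succeed even when this length is exponential.

\begin{example}\label{ex:counter}
Let $n\geq4$. For $k=1,\ldots,n-1$, let $P_k$ be any stochastic matrix with
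$$F_{P_k}(i)=\begin{cases}\{k\},&i<k,\\ \N,&i=k,\\ \{k,i\},&k<i<n,\\ \{n\},&i=n.\end{cases}$$
Up to order, the pairs separated by $P_k$ are the pairs $(\A,\{n\})$ with $k\notin\A$. For these, $F_{P_k}(\A)=\{k\}\cup\{i\in\A:i>k\}$. With $w_i=2^{i-1}$, the gain is at least $2^{k-1}-\sum_{i<k}2^{i-1}=1$. Hence $\mathcal P=\{P_1,\ldots,P_{n-1}\}$ passes the test of Theorem \ref{thm:LP}.

If $k$ is the least index missing from $\A$, the gain is exactly one, so the matrices can increment a binary counter. Given $1\leq t<2^{n-2}$, start from the set $\A$ of weight $2^{n-2}-t$ and increment $t$ times. The resulting product maps $(\A,\{n\})$ to $(\{n-1\},\{n\})$. Thus $\mathcal P$ has a non-Sarymsakov product of every length below $2^{n-2}$.

It follows that $\mathcal P$ lies in no fixed-core class, since there all products of length $n-1$ are scrambling \cite[Theorem 3]{Hs26}. Moreover, $P_{n-1}$ maps $(\{1,2\},\{n\})$ to $(\{n-1\},\{n\})$, so it is not in $\mathcal W$ and is not almost Sarymsakov. \hfill$\Box$

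\begin{remark}
Feasibility of the linear program is not necessary for consensus, and the test does not subsume Corollary \ref{cor:classes}(1). A matrix with $F_P(1)=F_P(2)=\{1\}$ and $F_P(3)=\{2,3\}$ is almost Sarymsakov \cite{Hs26}, yet the separated pair $(\{1,2\},\{3\})$ has gain zero for every $w$.
\end{remark}

\section{Complexity of the SIA index}\label{se:hard}

The numbers $\mathrm{sar}(P)$ and $s(P)$ differ only in the order of two quantifiers. For the former, one stage must resolve all pairs; for the latter, the stage may depend on the pair. Outside $\mathcal W$ this difference changes the complexity of the problem.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item For each fixed $k\geq2$, deciding whether a stochastic matrix belongs to $\mathcal S_k$ is coNP-complete, even for primitive matrices.
\item For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish primitive $n\times n$ stochastic matrices with $s(P)>2n^{1-\varepsilon}$ from those with $s(P)\leq2$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every such matrix, a number between $s(P)$ and $n^{1-\varepsilon}s(P)$.
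\end{enumerate}
\end{theorem}

We reduce from the NP-complete problem of deciding whether a graph $G=(V,E)$ has a clique on $q$ vertices, where $2\leq q\leq|V|$ \cite{Ka72}. We borrow the familiar device of making each edge force its two endpoints, which is used for instance in scheduling theory \cite{LeRi78}. Its implementation by a consequent function works as follows. A pair that remains separated selects a subgraph. If the number of selected vertices is not $q$, the size of the pair oscillates widely, and its larger value increases every two stages. If the number is $q$, the size increases every two stages by at least the number of missing edges. Only a clique can prevent growth.

\subsection{A matrix associated with a graph}

Fix an even integer $T\geq4$, and write $[j]\in\{0,1\}$ for the residue of an integer $j$ modulo two. An \emph{item} is an element of $\{o\}\cup V\cup E$, where $o$ is a new symbol. For a vertex $v$ and an edge $e=uv$, put
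$$\Gamma(o)=\{o\},\qquad\Gamma(v)=\{o,v\},\qquad\Gamma(e)=\{o,u,v,e\}.$$
A nonempty set $X$ of items is \emph{closed} if $\Gamma(x)\subseteq X$ for all $x\in X$. Equivalently, $X$ consists of $o$ and the vertices and edges of a subgraph of $G$.

Assign integers to the items by the table
$$\begin{array}{c|ccc}
 & o & v\in V & e\in E\\ \hline
b_0 & q & 0 & 0\\
b_1 & 0 & 1 & 0\\
c & \binom q2-4 & 0 & -1
\end{array}$$
and, with $L=|E|+1$, define
$$r_p(x)=c(x)+L\big(b_p(x)-b_{1-p}(x)\big),\qquad p\in\{0,1\}.$$
Extend these functions to sets by summation. For a closed set $X$ we have $b_0(X)=q$, $b_1(X)=|X\cap V|$, and
\begin{equation}\label{eq:rate}
4+r_p(X)=\binom q2-|X\cap E|+L\big(b_p(X)-b_{1-p}(X)\big).
\end{equation}
Let $D=1+\max_{p,x}|r_p(x)|$.

The state set $\N$ has two parts. The \emph{auxiliary states} are $y_0,\ldots,y_T$ and $z_0,\ldots,z_T$. The \emph{main states} form disjoint layers $\Lambda(x,j)$, one for each item $x$ and each integer $j$ with $-T\leq j\leq T$, of sizes
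\begin{equation}\label{eq:sizes}
|\Lambda(x,j)|=\begin{cases}D,&j<0,\\ D+r_j(x)+Mb_j(x),&j\in\{0,1\},\\ D+r_{[j]}(x),&j\geq2.\end{cases}
\end{equation}
We call the $Mb_j(x)$ additional states in the middle line \emph{ballast}. The number of all other states, auxiliary states included, does not depend on $M$, and we take $M$ to be that number plus one. Every layer is nonempty by the choice of $D$. The \emph{track} of $x$ is the union of its layers. The states $y_j$, $z_j$ and those of $\Lambda(x,j)$ are said to have \emph{level} $j$.

Let $P=P(G,q,T)$ be the stochastic matrix whose rows are uniform on the following supports; we write $F=F_P$. A state $a$ of level $T$ has $F(a)=\N$. For $j<T$,
\begin{align}
F(a)&=\Lambda(x,j+1)\cup\bigcup_{\xi\in\Gamma(x)}\Lambda(\xi,[j+1])\cup\{y_{[j+1]},z_0\},\quad a\in\Lambda(x,j),\label{eq:main}\\
F(y_j)&=\{y_{j+1},y_{[j+1]}\},\qquad F(z_j)=\{z_{j+1},z_0\}.\label{eq:aux}
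\end{align}

\begin{lemma}\label{lm:key}
The matrix $P=P(G,q,T)$ is primitive. Moreover,
\begin{enumerate}
\item if $G$ has a clique on $q$ vertices, then $s(P)\geq T-1$;
\item if $G$ has no such clique, then $s(P)\leq2$.
\end{enumerate}
\end{lemma}

{\it Proof:} Every state reaches level $T$ within $2T$ steps, and $F(\N)=\N$. Hence $P^{2T+1}$ is positive, so $P$ is primitive and SIA.

(1) Let $X$ consist of $o$ and the vertices and edges of the clique. By (\ref{eq:rate}), $4+r_p(X)=0$ for both values of $p$. For $0\leq t\leq T-1$, define
\begin{align*}
\A_t&=\bigcup_{x\in X}\ \bigcup_{\substack{t-T\leq j\leq t\\ {[j]=[t]}}}\Lambda(x,j)\ \cup\ \{y_j:0\leq j\leq t,\ [j]=[t]\}\ \cup\ \{z_0,\ldots,z_t\},\\
\B_t&=\{y_j:0\leq j\leq t+1,\ [j]\neq[t]\}.
\end{align*}
These sets are disjoint and nonempty. For $t\leq T-2$ they contain no state of level $T$, and (\ref{eq:main}) and (\ref{eq:aux}) give
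$$F(\A_t)=\A_{t+1},\qquad F(\B_t)=\B_{t+1}.$$
Here the layers $\Lambda(\xi,[t+1])$ in (\ref{eq:main}) add nothing to the shifted layers, because $X$ is closed and $t+1-T\leq[t+1]\leq t+1$.

Put $h_t=|\A_t\cup\B_t|$. In passing from $t$ to $t+2\leq T-1$, the track of each $x\in X$ loses the layer of level $t-T<0$ and gains the layer of level $t+2\geq2$. The only other change is the addition of $y_{t+2},y_{t+3},z_{t+1},z_{t+2}$. By (\ref{eq:sizes}),
$$h_{t+2}-h_t=r_{[t]}(X)+4=0.$$
Choose $\tau\in\{0,1\}$ with $h_\tau=\max\{h_0,h_1\}$. Then $h_t\leq h_\tau$ for all $t\leq T-1$, so $(\A_\tau,\B_\tau)$ is resolved at none of the stages $1,\ldots,T-2$. Thus $s(P)\geq T-1$.

(2) A pair not separated by $P^2$ is resolved at stage two. Let therefore $(\A,\B)$ be separated by $P^2$, and put $\U=\A\cup\B$. We must show that
\begin{equation}\label{eq:goal}
|F(\U)|>|\U|\quad\text{or}\quad|F^2(\U)|>|\U|.
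\end{equation}
A state $a$ of level $T-1$ or $T$ has $F^2(a)=\N$, so all states of $\U$ have level at most $T-2$. For such levels $j$, (\ref{eq:main}) and (\ref{eq:aux}) imply
\begin{equation}\label{eq:markers}
y_{[j]}\in F^2(y_j),\qquad z_0,z_1\in F^2(z_j),\qquad y_{[j]},z_0,z_1\in F^2(a)\ \text{ for }a\in\Lambda(x,j).
\end{equation}
Let $\mathcal H$ be the set of auxiliary states and $\mathcal H_0=\{y_0,y_1,z_0,z_1\}$. The map $y_j\mapsto y_{j+2}$, $z_j\mapsto z_{j+2}$ sends $\U\cap\mathcal H$ injectively into $F^2(\U)\cap(\mathcal H\setminus\mathcal H_0)$. Consequently,
\begin{equation}\label{eq:auxgain}
|F^2(\U)\cap\mathcal H|\geq|\U\cap\mathcal H|+|F^2(\U)\cap\mathcal H_0|.
\end{equation}
If $\U\subseteq\mathcal H$, then (\ref{eq:markers}) and (\ref{eq:auxgain}) already give $|F^2(\U)|>|\U|$.

Otherwise we may assume that $\A$ contains a main state. Let $p$ be the parity of its level, so that $y_p,z_0,z_1\in F^2(\A)$. As $F^2(\B)$ avoids these three states, (\ref{eq:markers}) shows that $\B$ consists of states $y_j$ with $[j]=1-p$. In particular $y_{1-p}\in F^2(\B)$. Applying (\ref{eq:markers}) once more, we see that \emph{every main state of $\U$ has a level of parity $p$}. We also have $\mathcal H_0\subseteq F^2(\U)$, so the last term of (\ref{eq:auxgain}) equals four.

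Let $X$ be the union of the sets $\Gamma(x)$ over the items $x$ whose tracks meet $\U$. This set is closed, and by (\ref{eq:main}),
\begin{equation}\label{eq:forced}
\Lambda(x,1-p)\subseteq F(\U),\qquad\Lambda(x,p)\subseteq F^2(\U)\qquad\text{for all }x\in X.
\end{equation}
We distinguish two cases.

{\it Case (a): $b_p(X)<b_{1-p}(X)$.} The ballast states of $\U$ lie in the layers $\Lambda(x,p)$ with $x\in X$, and $\U$ has fewer than $M$ other states. By (\ref{eq:forced}),
$$|\U|<Mb_p(X)+M\leq Mb_{1-p}(X)\leq|F(\U)|.$$

{\it Case (b): $b_p(X)\geq b_{1-p}(X)$.} We first note that
\begin{equation}\label{eq:positive}
4+r_p(X)>0.
\end{equation}
If $b_p(X)>b_{1-p}(X)$, this follows from (\ref{eq:rate}) and $L>|E|$. If equality holds, then $X$ has exactly $q$ vertices. They do not form a clique, so $|X\cap E|<\binom q2$, and (\ref{eq:rate}) again gives (\ref{eq:positive}).

Fix $x\in X$, and let $J$ be the possibly empty set of levels at which $\U$ meets the track of $x$. All these levels have parity $p$. By (\ref{eq:main}) and (\ref{eq:forced}), $F^2(\U)$ contains the whole layer $\Lambda(x,j)$ for every $j$ in
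$$J^*=\{j+2:j\in J\}\cup\{p\}.$$
Suppose that $J$ has $\alpha$ negative and $\beta$ nonnegative elements. Then the number of states of $\U$ in this track is at most
$$\alpha D+\beta\big(D+r_p(x)\big)+Mb_p(x).$$
The set $J^*$ has at least $\alpha-1$ negative elements, since $p-2$ is the only negative level of parity $p$ that becomes nonnegative. It also contains $p$ and $\beta$ levels greater than $p$. So the number of states of $F^2(\U)$ in this track is at least
$$(\alpha-1)D+(\beta+1)\big(D+r_p(x)\big)+Mb_p(x).$$
The second bound minus the first equals $r_p(x)$. The tracks of items outside $X$ do not meet $\U$. Summing over $x\in X$ and adding (\ref{eq:auxgain}), we obtain
$$|F^2(\U)|-|\U|\geq r_p(X)+4>0.$$

This proves (\ref{eq:goal}) in both cases, and so $s(P)\leq2$. \hfill$\Box$

\subsection{Hardness and approximation}

{\it Proof of Theorem \ref{thm:hard}:} Let $m=|V|+|E|$. Then $D=O(m^2)$ and $M=O(m^3T)$. The order of $P(G,q,T)$ is
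$$n=M-1+M(q+|V|)\leq Cm^4T$$
for an absolute integer constant $C\geq1$, and the matrix can be written down in time polynomial in $m$ and $T$.

(1) Whether a matrix is SIA can be tested in polynomial time. For an SIA matrix outside $\mathcal S_k$, a pair that is resolved at none of the stages $1,\ldots,k$ is a certificate that can be checked in polynomial time. So the problem is in coNP. Taking $T=2k+2$ in Lemma \ref{lm:key}, we get a primitive matrix that belongs to $\mathcal S_k$ exactly when $G$ has no clique on $q$ vertices. This proves coNP-hardness.

(2) Take $T=(4Cm^4)^{\lceil1/\varepsilon\rceil}$, which is even and is polynomial in $m$. Then $T^\varepsilon\geq4Cm^4$, and therefore
$$2n^{1-\varepsilon}\leq2Cm^4T^{1-\varepsilon}\leq T/2<T-1.$$
By Lemma \ref{lm:key}, $s(P)>2n^{1-\varepsilon}$ if $G$ has a clique on $q$ vertices, and $s(P)\leq2$ otherwise. A number between $s(P)$ and $n^{1-\varepsilon}s(P)$ exceeds $2n^{1-\varepsilon}$ exactly in the first case. \hfill$\Box$

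The exponent in Theorem \ref{thm:hard} is optimal. This follows by adapting the classical proof that a product of $n-1$ Sarymsakov matrices is scrambling \cite{Se79}.

\begin{proposition}\label{pro:approx}
Every $n\times n$ SIA matrix satisfies $s(P)\leq\mathrm{scr}(P)\leq(n-1)s(P)$. Hence the SIA index can be approximated within a factor $n-1$ in polynomial time.
\end{proposition}

{\it Proof:} The first inequality is part of (\ref{eq:chain}). Put $s=s(P)$ and suppose that $P^{(n-1)s}$ separates $(\{i\},\{j\})$. For each $t$ with $0\leq t\leq(n-2)s$, the pair $(F_P^t(i),F_P^t(j))$ is separated by $P^s$, so it is resolved by growth within $s$ stages. There are therefore times $0=t_0<t_1<\cdots<t_{n-1}$, with consecutive differences at most $s$, along which $|F_P^t(\{i,j\})|$ strictly increases. The last of these sizes is at least $n+1$, which is impossible. Thus $P^{(n-1)s}$ is scrambling. \hfill$\Box$

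\section{Conclusion}\label{se:conclusion}

We have determined the complexity of every fixed level of the hierarchy defined by the SIA index. The first level, the Sarymsakov class, has a term rank characterization and can be recognized in polynomial time, as can $\mathcal W$ and the almost Sarymsakov class. Every higher level is coNP-complete, and unless $\mathrm P=\mathrm{NP}$ the approximation factor $n-1$ cannot be improved to $n^{1-\varepsilon}$. The weighted form of the characterization gives a sufficient condition for consensus that can be checked by linear programming. Our hard instances have rows with many positive entries, and we leave open the complexity of the index when the number of positive entries in each row is bounded.

\end{document}
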